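# The Tradeoff Between Upload and Download for Distributed Computing over a Star Network with Many Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Tang, Tao and Huang proved that MapReduce over a star network can attain its smallest upload and its smallest download together, at every storage load and computation load. We study how far this extends when the downlink is divided into $A$ cells of $B$ nodes and each broadcast is heard in one cell only. Files are stored uncoded, intermediate values are independent, and the shuffle is one round of arbitrary, possibly nonlinear, coding.

When the average number $t$ of copies of a file per cell is an integer between $1$ and $B-1$, we determine exactly the computation loads at which the two optima are compatible. With ample computation, optimal download multiplies the required upload by $At/(t+1)$.

For fixed $B$, $A\to\infty$ and unconstrained computation, we determine the entire storage–upload–download region. It is generated by placements in which the number of copies in a cell follows a binomial law truncated from below. For $0<t\le B-1$, the excess download in this region is asymptotically inversely proportional to the upload, with an explicit constant. The same limiting region holds for hierarchical coded caching with uncoded placement, no mirror memory and at least as many files as users.

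## I. Introduction

Distributing a large computation over many devices creates a communication problem. In MapReduce [1], each node stores some input files and maps them to *intermediate values* (IVs). The nodes then shuffle the IVs, and each node reduces those intended for it to an output.

Li *et al.* [2] showed that replicating files allows coded multicasting in the shuffle, and found the optimal communication load for given storage. Ezzeldin *et al.* [3] observed that this *coded distributed computing* (CDC) scheme does not use every IV it computes. Yan, Yang and Wigger [4] determined the resulting tradeoff among storage, computation and communication on a shared link.

Wireless nodes usually communicate through an *access point* (AP), so upload and download are separate costs [5]. Yan, Tang, Tao and Huang [6] determined the optimal tradeoff among all four loads for this star network. Their bounds are tight, and they show that upload and download never compete: one scheme minimizes both. That scheme relies on every node hearing every downlink signal.

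Other topologies have also been studied. Wan, Ji and Caire [7] considered CDC over wired switch networks. Closer to our setting is hierarchical coded caching, where a server reaches groups of users through separate mirrors. Karamchandani *et al.* [8] characterized its two loads up to constant multiplicative and additive gaps, and conjectured that they can be minimized together only approximately. Improved schemes appear in [9], [10], and [10] gives further references, including earlier work on this tension.

In this paper, we keep the model of [6] but divide its downlink into cells. *Our main contribution is the exact storage–upload–download region in the limit of many cells of fixed size, with computation unconstrained.* For any finite number of cells and integer storage per cell, we also find the exact computation threshold for simultaneous optimality.

The conflict has a simple source. Optimal download requires spreading the copies of each file evenly over the cells. Sharing one upload among several cells, without losing multicast gain, requires extra copies in those cells. Our scheme supplies the extra copies through a truncated binomial placement. The matching converse uses an entropy inequality whose weights may vary from file to file.

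*Paper Organization:* Section II gives the model and Section III the results. Sections IV and V prove achievability and the converse. Section VI concludes, and the appendices prove two corollaries.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $[m:n]=\{m,\dots,n\}$. The symbol $\oplus$ denotes bitwise XOR. Vectors are compared coordinatewise.

## II. System Model

There are $K=AB$ nodes, partitioned into cells $\mathcal K_1,\dots,\mathcal K_A$ of size $B$. A hub with no files receives all uplink signals and broadcasts separately to each cell. It may represent one AP with $A$ sectors, or $A$ cooperating APs. The case $A=1$ is the network of [6].

There are $N$ files. File $n$ determines IVs $v_{1,n},\dots,v_{K,n}\in\mathbb F_2^V$, and node $k$ needs $v_{k,1},\dots,v_{k,N}$. A scheme has three phases.

1. **Map Phase:** File $n$ is stored at a set $\mathcal T_n$ of nodes. Node $k$ computes a chosen set $\mathcal C_k$ of IVs of its stored files.
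2. **Shuffle Phase:** Node $k$ uploads an $l_k$-bit function $X_k$ of $\mathcal C_k$. The hub broadcasts to cell $a$ an $l'_a$-bit function $Y_a$ of $X=(X_1,\dots,X_K)$.
3. **Reduce Phase:** Node $k\in\mathcal K_a$ recovers its $N$ IVs from $(Y_a,\mathcal C_k)$ and computes its output.

Recovery must succeed for all values of the $NK$ IVs. In the converse, we may therefore take them independent and uniform. We call $v_{k,n}$ *missing* if $k\notin\mathcal T_n$.

**Definition 1 (Loads).** The storage load, computation load, upload and download are
$$
r=\frac{\sum_n|\mathcal T_n|}{N},\qquad c=\frac{\sum_k|\mathcal C_k|}{NK},\qquad L=\frac{\sum_k l_k}{NKV},\qquad D=\frac{\sum_a l'_a}{NKV}.
$$
A quadruple is *achievable* if, for every $\epsilon>0$, some scheme with some $N,V$ exceeds none of its coordinates by more than $\epsilon$.

**Definition 2 (Optimal Loads).** For given $(r,c)$, let $L^*(r,c)$ and $D^*(r,c)$ be the smallest achievable upload and download, minimized separately. Let $L^\circ(r,c)$ be the smallest upload achievable together with download $D^*(r,c)$.

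To let the number of cells grow, we use the scaled loads
$$
t=r/A,\qquad u=KL,\qquad d=BD.
$$
Thus $t$ is the average number of copies of a file in a cell. In units of $V$ bits, $u$ is the total upload per file, and $d$ is the download per file and per cell.

**Definition 3 (Many-Cell Region).** For fixed $B$, the region $\mathcal R$ consists of the triples $(t,u,d)$ for which some sequence of schemes with $A\to\infty$ satisfies
$$
\limsup r/A\le t,\qquad \limsup KL\le u,\qquad \limsup BD\le d.
$$

**Remark 1 (The Optimal Upload).** Cells do not affect $L^*$. The uploads of any scheme form a valid shuffle on a shared link, and conversely the hub can forward all uploads to all cells. For $r<K$, put
$$
\mu=\frac rK,\qquad g=\frac{c-\mu}{1-\mu}.
$$
Here $g$ is the number of computations available per missing IV. Let $\psi$ be the convex decreasing function on $[1,\infty)$ that equals $1/x$ at integers and is linear between them. By [4, Theorem 1], every scheme satisfies
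$$
L\ge(1-\mu)\psi(g)\ge\frac{(1-\mu)^2}{c},\tag{1}
$$
and for integer $r$,
$$
L^*(r,c)=(1-\mu)\,\psi(\min\{g,r\}).\tag{2}
$$

## III. Main Results

### A. A Toy Example

Take the cells $\{1,2\}$, $\{3,4\}$, $\{5,6\}$, and name each file by the nodes that store it.

At $r=3$, the scheme of [6] uses all $20$ triples as files and forms one downlink signal for each set of four nodes. Three such sets meet two cells, and twelve meet all three. Sending each signal only where it is needed gives $(r,c,L,D)=(3,2,\frac16,\frac7{20})$.

Alternatively, use the $8$ triples with one node in each cell. Node $3$ can upload $v_{1,235}\oplus v_{2,135}$, which serves both nodes of the first cell. Twelve such signals give $(3,\frac32,\frac14,\frac14)$. Theorem 1 shows that $D=\frac14$ is optimal and forces $L\ge\frac14$, however much is computed.

Now allow a cell to hold two copies of a file. Node $5$ can then upload
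$$
v_{1,2345}\oplus v_{2,1345}\oplus v_{3,1245}\oplus v_{4,1235}.
$$
This single signal serves both nodes in each of two cells. Our general scheme controls how often such extra copies occur.

### B. Threshold for Simultaneous Optimality

**Theorem 1.** *Let $A,B\ge2$, $c\ge1$, and $r=At$ with $t\in[B-1]$. Then*
$$
D^*(r,c)=(1-\mu)\,\psi(\min\{g,t\}+1),\tag{3}
$$
$$
L^\circ(r,c)=(1-\mu)\,\psi(\min\{g,t+1\}).\tag{4}
$$

Comparing (2) and (4), the two optima are compatible exactly when $\min\{g,At\}\le t+1$. This always holds for $(A,t)=(2,1)$. In every other case it is equivalent to
$$
c\le t+1-\frac{t^2}{B}.
$$
Once $g\ge At$, the ratio $L^\circ/L^*$ equals $At/(t+1)$, which is at least $A/2$.

### C. Fundamental Region for Many Cells

For $i\in[0:B]$ and $z>0$, define the truncated binomial law
$$
q_j^{i,z}=\frac{\binom Bj z^j}{\sum_{m=i}^B\binom Bm z^m},\qquad j\in[i:B],
$$
with $q_j^{i,z}=0$ for $j<i$. Let $t_i(z)$ be its mean, and put
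$$
P_i(z)=\left(t_i(z),\ \frac1z,\ \frac{1-q_i^{i,z}}z\right).
$$
Write $\alpha_j=(B-j)/(j+1)$. This sequence is decreasing and strictly convex, and $\alpha_B=0$. We will use the identities
$$
q_{j+1}^{i,z}=z\alpha_jq_j^{i,z}\quad(i\le j<B),\qquad \sum_{j>i}jq_j^{i,z}=z\,(B-t_i(z)).\tag{5}
$$
The second follows by multiplying the first by $j+1$ and summing.

**Theorem 2.** *For every fixed $B\ge1$, the many-cell region $\mathcal R$ is the closure of*
$$
\operatorname{conv}\{P_i(z):i\in[0:B],\ z>0\}+\mathbb R_{\ge0}^3.\tag{6}
$$
*Moreover, each point $P_i(z)=(t,u,d)$ is achieved with $c/A\to(B-t)^2/(Bu)$, and no sequence achieving that point has a smaller lower limit of $c/A$.*

Let $d^*(t,u)$ be the least $d$ with $(t,u,d)\in\mathcal R$. Both ends of this tradeoff have closed forms.

**Corollary 1.**

1. *For $0<t<B$, the least upload in $\mathcal R$ is $u_0=(B-t)/t$, and*
$$
d^*(t,u_0)=u_0\left(1-(1-t/B)^B\right).
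$$
2. *For $0<t\le B-1$, put $m=\lceil t\rceil$, $\theta=t-m+1$ and $d_\infty(t)=(1-\theta)\alpha_{m-1}+\theta\alpha_m$. Then*
$$
\lim_{u\to\infty}u\,\bigl(d^*(t,u)-d_\infty(t)\bigr)=\frac{2\theta^2(B+1)(B-m)}{m(m+1)^2(m+2)}.\tag{7}
$$

At minimum upload, each cell therefore pays the load of *decentralized* coded caching for $B$ users [12]. Additional upload moves it toward the *centralized* load $d_\infty(t)$ of [11]. For $t\le B-1$, no finite $u$ reaches that load.

For example, let $B=2$ and $t=1$. The least upload is $u=1$, where $d^*=\frac34$. Mixing $P_0(\frac12)$ and $P_1(\frac12)$ with weights $\frac38$ and $\frac58$ gives $(t,u,d)=(1,2,\frac23)$. For large $u$, we have $d^*=\frac12+\frac{1+o(1)}{2u}$.

**Corollary 2.** *Consider hierarchical coded caching [8] with $A$ mirrors that have no memory, $B$ users per mirror, at least $AB$ library files, and zero-error delivery. Each user caches, uncoded, a fraction $t/B$ of the library. Let $R_1$ and $R_2$ be the worst-case server and mirror loads. For fixed $B$ and $A\to\infty$, the limiting region of $(t,R_1,R_2)$ is $\mathcal R$.*

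**Remark 2 (Relation to Earlier Results).** Without mirror memory, the scheme of [8] combines a code for all users, whose loads tend to the curve $P_0$, with a cell-by-cell code whose server load grows linearly in $A$. The curves $P_1,\dots,P_{B-1}$ supply the rest of the region at bounded server load.

Corollaries 1 and 2 also show that the decentralized rates in [8] cannot simply be replaced by centralized rates on both hops. That substitution appears in [10, Eqs. (1)–(2)] when both splitting parameters are zero. Under the assumptions of Corollary 2, the resulting pair is not achievable for $0<t\le B-1$ and large $A$.

## IV. Achievability

Schemes can be mixed by applying them to disjoint groups of files. We take all proportions rational and $N,V$ suitably divisible. Other proportions follow by approximation. Every node computes its own IVs of the files it stores.

### A. Multicast Groups

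Let $U_{\mathcal T,k}$ be the block of IVs for node $k$ from the files stored exactly at $\mathcal T$. Suppose that $\mathcal G\subseteq\mathcal S\subseteq[K]$ and that the blocks $U_k=U_{\mathcal S\setminus\{k\},k}$, $k\in\mathcal G$, have equal length. Every node of $\mathcal G\setminus\{k\}$ computes $U_k$. We serve the group $\mathcal G$ in one of two known ways.

*Chain mode* [2], [6], for $|\mathcal G|\ge2$. Split $U_k$ into equal parts $U_k^j$, $j\in\mathcal G\setminus\{k\}$. Node $j$ uploads $\bigoplus_{k\in\mathcal G\setminus\{j\}}U_k^j$. The hub lists these uploads and broadcasts the XORs of consecutive ones. Each member knows its own upload, so it recovers all the others and cancels the parts it does not need. The upload is $|\mathcal G|/(|\mathcal G|-1)$ block lengths.

*Helper mode* (cf. [13]), for $\mathcal G\ne\mathcal S$. One node of $\mathcal S\setminus\mathcal G$ computes all the blocks and uploads their XOR, which the hub forwards. The upload is one block length.

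In either mode, the hub sends one block length to each cell that meets $\mathcal G$.

### B. The Scheme for Theorem 1

Fix $i\in[t]$. Divide the files equally among the sets having $i$ nodes in every cell. For each set $\mathcal S$ with $i+1$ nodes in one cell $a$ and $i$ in every other cell, serve the group $\mathcal S\cap\mathcal K_a$. Each missing IV is served exactly once, and helpers exist because $A\ge2$. The costs per missing IV are as follows.

| Mode | Computations | Upload | Download |
|---|---|---|---|
| Chain | $i$ | $V/i$ | $V/(i+1)$ |
| Helper | $i+1$ | $V/(i+1)$ | $V/(i+1)$ |

If $g\ge t$, take $i=t$ and use helper mode for a fraction $\min\{g-t,1\}$ of the files. This attains (3) and (4).

If $g<t$, choose weights $w_i$ on $\{\lfloor g\rfloor,\lceil g\rceil\}$ with sum $1$ and mean $g$. Apply chain mode with parameter $i$ to a fraction $w_i(1-\mu)/(1-i/B)\le w_i$ of the files, and store the remaining files everywhere. A fraction $1-\mu$ of all IVs is missing, so the storage load is $r$. A fraction $w_i$ of the missing IVs is served with parameter $i$. The table again gives computation load $c$ and the values (3) and (4).

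### C. The Truncated Binomial Scheme

Full replication achieves $P_B(z)$ with $c=1$. Fix $i<B$ and $z>0$. Let $\boldsymbol\Omega$ be the family of nonempty node sets with at least $i$ nodes in every cell. Let $\pi$ be the probability law on $\boldsymbol\Omega$ with $\pi(\mathcal T)\propto z^{|\mathcal T|}$. For $i=0$, this is essentially the placement of [12].

1. *Map Phase:* Store $N\pi(\mathcal T)$ files exactly at each $\mathcal T\in\boldsymbol\Omega$, and compute the blocks needed below.
2. *Shuffle Phase:* For each $\mathcal S\in\boldsymbol\Omega$ with $|\mathcal S|\ge2$, put
$$
\mathcal G_{\mathcal S}=\bigcup_{a:\,|\mathcal S\cap\mathcal K_a|>i}(\mathcal S\cap\mathcal K_a).
$$
For $k\in\mathcal G_{\mathcal S}$, we have $\mathcal S\setminus\{k\}\in\boldsymbol\Omega$, and $U_{\mathcal S\setminus\{k\},k}$ contains $N\pi(\mathcal S)/z$ IVs. Serve each nonempty group in chain mode if $\mathcal G_{\mathcal S}=\mathcal S$, and in helper mode otherwise.
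3. *Reduce Phase:* If $\mathcal T\in\boldsymbol\Omega$ and $k\notin\mathcal T$, then $k\in\mathcal G_{\mathcal T\cup\{k\}}$. Node $k$ therefore recovers every missing block $U_{\mathcal T,k}$.

### D. Performance Analysis

Draw $\mathcal S$ from $\pi$. Each group uploads at most $1+2/|\mathcal S|$ block lengths, and each of its blocks is computed at most $|\mathcal G_{\mathcal S}|$ times. Hence
$$
\frac rA=\frac{\mathbb E|\mathcal S|}{A},\qquad KL\le\frac1z\,\mathbb E\Big[1+\frac2{|\mathcal S|}\Big],
$$
$$
BD\le\frac1z\Pr(|\mathcal S\cap\mathcal K_1|>i),\qquad c\le1+\frac{\mathbb E|\mathcal G_{\mathcal S}|^2}{zK}.
$$

The counts $|\mathcal S\cap\mathcal K_a|$ are independent with law $q^{i,z}$, except that for $i=0$ they are conditioned on not all being zero. That event has probability tending to one. By the law of large numbers and (5),
$$
|\mathcal S|/A\to t_i(z)>0,\qquad |\mathcal G_{\mathcal S}|/A\to z(B-t_i(z))
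$$
in probability. Both ratios are bounded. The scheme thus achieves $P_i(z)$ with $\limsup c/A\le z(B-t_i(z))^2/B$.

Inequality (1) gives the matching lower bound on computation. Mixing and a diagonal argument show that $\mathcal R$ contains the closure of (6).

## V. Converse

### A. A Weighted Entropy Inequality

We work with a finite set $\mathcal E$ of independent uniform $V$-bit messages $v_e$. Message $e$ is demanded by one node $k(e)$ and is known only within a set $\mathcal T_e\not\ni k(e)$. The signal $X$ is a function of the messages, and each $Y_a$ is a function of $X$. Every node in cell $a$ decodes its demands from $Y_a$ and the messages it knows.

Let $\mathcal E_a$ be the set of messages demanded in cell $a$, and put
$$
f_a(e)=\bigl|(\mathcal T_e\cup\{k(e)\})\cap\mathcal K_a\bigr|.
$$
Call $p=(p_0,\dots,p_B)$ a *price vector* if
$$
1\le p_0\le p_1\le\dots\le p_B,\qquad \frac{p_1}1\ge\frac{p_2}2\ge\dots\ge\frac{p_B}B.
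$$
One may think of $p_j$ as the price of a signal serving $j$ nodes of a cell. One unit pays for the download, and the rest contributes to the upload.

**Lemma 1.** *Assign a price vector $p^e$ to each message, so that any two of these vectors are comparable. Suppose that $\sum_a(p^e_{f_a(e)}-1)\le\Lambda$ for all $e$. Then*
$$
\sum_aH(Y_a)+\Lambda H(X)\ \ge\ V\sum_a\sum_{e\in\mathcal E_a}\frac{p^e_{f_a(e)}}{f_a(e)}.\tag{8}
$$

With all prices equal to $1$, this is the data exchange bound of [14] used in [6], applied to each cell. The proof for varying prices uses ordered increments of submodular functions, as in Edmonds' greedy algorithm [15].

*Proof.* For $\mathcal A\subseteq\mathcal E$, define
$$
\rho_a(\mathcal A)=\frac{H(Y_a\mid v_{\mathcal E\setminus\mathcal A})}V,\qquad \rho(\mathcal A)=\frac{H(X\mid v_{\mathcal E\setminus\mathcal A})}V.
$$
Both vanish on the empty set. For $e\notin\mathcal A$, independence gives
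$$
\rho_a(\mathcal A\cup\{e\})-\rho_a(\mathcal A)=1-\frac{H(v_e\mid Y_a,v_{\mathcal E\setminus(\mathcal A\cup\{e\})})}{V}.\tag{9}
$$
This increment is nonnegative and nonincreasing in $\mathcal A$. It is at most the corresponding increment of $\rho$, since $Y_a$ is a function of $X$.

For a total order $\prec$ on $\mathcal E$, let $\delta_a^\prec(e)$ be the increment (9) with $\mathcal A=\{e':e'\prec e\}$. Define $\delta^\prec(e)$ likewise from $\rho$. Then
$$
0\le\delta_a^\prec(e)\le\delta^\prec(e),\qquad \sum_e\delta_a^\prec(e)=\frac{H(Y_a)}V,\qquad \sum_e\delta^\prec(e)=\frac{H(X)}V.\tag{10}
$$

*Step 1: Initial segments.* Let $\mathcal A$ be an initial segment of any order $\prec$, and let $k\in\mathcal K_a$. Put
$$
\mathcal A'=\{e\in\mathcal A:k\in\mathcal T_e\},\qquad \mathcal A''=\{e\in\mathcal A:k(e)=k\},\qquad \mathcal A_k=\mathcal A'\cup\mathcal A''.
$$
Add the elements of $\mathcal A_k$, in order, to $\mathcal A\setminus\mathcal A_k$. Each is added to a set containing all its predecessors, so
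$$
\sum_{e\in\mathcal A_k}\delta_a^\prec(e)\ge\rho_a(\mathcal A)-\rho_a(\mathcal A\setminus\mathcal A_k)\ge\frac{I(Y_a;v_{\mathcal A''}\mid v_{\mathcal A'},v_{\mathcal E\setminus\mathcal A})}{V}=|\mathcal A''|.
$$
The equality holds because the conditioning includes everything node $k$ knows. Summing over $k\in\mathcal K_a$ gives
$$
\sum_{e\in\mathcal A}f_a(e)\,\delta_a^\prec(e)\ge|\mathcal A\cap\mathcal E_a|.\tag{11}
$$

*Step 2: An order for one cell.* From now on, fix one order $\prec$ such that $e\prec e'$ implies $p^e\ge p^{e'}$. For a cell $a$, put
$$
x(e)=p^e_{f_a(e)},\qquad y(e)=x(e)/f_a(e).
$$
When $f_a(e)=0$, set instead $y(e)=\max_{e'}p_1^{e'}$, which is at least every other value of $y$. Let $\prec_a$ sort the messages by decreasing $y$, breaking ties by $\prec$.

Each set $\{e:y(e)>s\}$ is an initial segment of $\prec_a$. Applying (11) and integrating over $s>0$ yields
$$
\sum_{e\in\mathcal E_a}y(e)\le\sum_ey(e)f_a(e)\,\delta_a^{\prec_a}(e)\le\sum_ex(e)\,\delta_a^{\prec_a}(e).\tag{12}
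$$

*Step 3: Return to the common order.* Suppose that $e\prec e'$ but $e'\prec_a e$. Then $p^e\ge p^{e'}$ and $y(e)<y(e')$. This forces $f_a(e)>f_a(e')$, because $p_j/j$ is nonincreasing and $y$ is largest where $f_a=0$. Since $p_j$ is nondecreasing, we obtain $x(e)\ge x(e')$.

Transform $\prec_a$ into $\prec$ by swapping adjacent pairs of this kind. Each swap moves $e$ ahead of $e'$. By (9), it does not decrease the increment of $e$. It preserves the sum of the two increments and leaves all others unchanged. Since $x(e)\ge x(e')$, no swap decreases the last sum in (12). Using (10) and $x(e)\ge1$, we get
$$
\sum_{e\in\mathcal E_a}y(e)\le\sum_ex(e)\,\delta_a^\prec(e)\le\frac{H(Y_a)}V+\sum_e\bigl(p^e_{f_a(e)}-1\bigr)\delta^\prec(e).
$$
Summing over $a$ proves (8). ∎

To apply the lemma to a scheme, let $\mathcal E$ be the set of missing IVs and fix all other IVs to zero. Write $t_{n,a}=|\mathcal T_n\cap\mathcal K_a|$. For each missing IV $e$ of file $n$, we may take $\mathcal T_e=\mathcal T_n$ and a common price vector $p^e=p^n$. Then (8) gives
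$$
D+\Lambda L\ge\frac1{NK}\sum_{n,a}\alpha_{t_{n,a}}\,p^n_{t_{n,a}+1}.\tag{13}
$$
Here and below, a term with the factor $\alpha_B$ is zero.

### B. Converse for Theorem 1

Consider a scheme with loads $(r',c',L',D')$, where $r'\le r+\epsilon$ and $c'\le c+\epsilon$. By storing extra files without using them, we may assume $r'\ge r$. Define $\mu',g'$ from $r',c'$ as in Remark 1.

First apply Lemma 1 with unit prices, taking $\mathcal T_e$ to be the set of nodes that compute $e$. Every IV is computed at least once, so the average of $|\mathcal T_e|$ over missing IVs is at most $g'$. Jensen's inequality gives
$$
D'\ge(1-\mu')\,\psi(g'+1).\tag{14}
$$

Next, call file $n$ *balanced* if $t_{n,a}=t$ for all $a$, and let $\beta$ be the fraction of balanced files. With $\sigma=(B+1)/(t+1)^2$, we have
$$
\alpha_j=\alpha_t-\sigma(j-t)+\frac{\sigma(j-t)^2}{j+1}.
$$
The last term is at least $(t+1)^{-2}$ when $j\ne t$. Put $D_0=\alpha_t/B=(1-\mu)/(t+1)$. Then (13) with unit prices gives
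$$
D'\ge\bar D:=\frac1{NK}\sum_{n,a}\alpha_{t_{n,a}}\ge D_0-\frac{\sigma\epsilon}K+\frac{1-\beta}{K(t+1)^2}.\tag{15}
$$
Letting $\epsilon\to0$ in (14) and (15) proves (3).

For $g\le t+1$, the lower bound in (4) follows from (2). Suppose that $g>t+1$ and $D'\le D_0+\epsilon$. By (15), $\beta\to1$ and $\bar D\to D_0$ as $\epsilon\to0$.

Give balanced files the price vector with $p_j=1$ for $j\le t$ and $p_j=1+1/t$ for $j>t$. Give all other files unit prices. For a missing IV of a balanced file, only the destination's cell has $f_a(e)>t$. We may therefore take $\Lambda=1/t$, and (13) becomes
$$
D'+\frac{L'}t\ge\bar D+\frac{\beta D_0}t.
$$
Thus $\liminf_{\epsilon\to0}L'\ge D_0$, which proves (4). ∎

### C. Construction of the Prices

Fix $\lambda,\nu>0$, and define
$$
\gamma=\inf_{i\in[0:B],\ z>0}\left\{\frac{1-q_i^{i,z}}z+\frac\lambda z+\nu t_i(z)\right\}\ge0.\tag{16}
$$
This is the infimum of $d+\lambda u+\nu t$ over the set (6).

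**Lemma 2.** *For every $Z>0$, there are price vectors $p(z)$, $z\in[0,Z]$, that are nondecreasing in $z$, have entries at most $1+\lambda+Z\nu B$, and satisfy the following. For every probability vector $q$ on $[0:B]$, some $z\in[0,Z]$ has*
$$
\sum_jq_jp_j(z)\le1+\lambda,\qquad \sum_jq_j\bigl(\alpha_jp_{j+1}(z)+\nu j\bigr)\ge\gamma-\frac\lambda Z.\tag{17}
$$

*Proof.* Put $\kappa=1+\lambda$ and
$$
F_j(z,x)=\kappa+z(\alpha_jx+\nu j-\gamma).
$$
Define $h_j(z)=F_j(z,h_{j+1}(z))$ for $j=B,B-1,\dots,0$. No initial value is needed, since $\alpha_B=0$. Each $h_j$ is a polynomial with $h_j(0)=\kappa$. Set
$$
\tilde h_j(z)=\min_{j\le i\le B}h_i(z),\qquad p_j(z)=\min_{z\le z'\le Z}\tilde h_j(z').
$$
The functions $p_j(z)$ are continuous in $z$ and nondecreasing in both $j$ and $z$. They are at most $h_B(Z)\le\kappa+Z\nu B$.

*Step 1: The entries are at least one.* For $z>0$, multiply the recursion by $q_j^{i,z}$ and sum over $j\ge i$. By (5), the sum telescopes to
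$$
q_i^{i,z}h_i(z)=\kappa+z(\nu t_i(z)-\gamma).\tag{18}
$$
By (16), the right side is at least $q_i^{i,z}$. Hence $h_i(z)\ge1$, and so $p_j(z)\ge1$.

*Step 2: The ratios $p_j/j$ are nonincreasing.* Fix $z>0$. Put $y_j=h_j(z)/j$ for $j\in[B]$, and $y_{B+1}=y_B$. The recursion reads $y_j=\Phi_j(y_{j+1})$, where
$$
\Phi_j(y)=\frac{G(y)}j+z(\nu-y),\qquad G(y)=\kappa+z(By-\gamma).
$$
Each $\Phi_j$ is nondecreasing. Since $t_0(z)=Bz/(1+z)$, direct substitution and (18) give
$$
G(y_B)=(1+z)\bigl(\kappa+z(\nu t_0(z)-\gamma)\bigr)>0.
$$
If $y_{j+1}\ge y_{j+2}\ge y_B$, it follows that
$$
y_j=\Phi_j(y_{j+1})\ge\Phi_j(y_{j+2})\ge\Phi_{j+1}(y_{j+2})=y_{j+1}.
$$
Backward induction gives $h_j\ge\frac j{j+1}h_{j+1}$, which also holds at $z=0$. Every term in the minimum defining $p_j(z)$ is therefore at least $\frac j{j+1}p_{j+1}(z)$. Thus $p(z)$ is a price vector.

*Step 3: Minimizing over the index preserves an inequality.* We claim that
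$$
\tilde h_j(z)\le F_j(z,\tilde h_{j+1}(z)).\tag{19}
$$
This is immediate for $j=B$. Otherwise write $x=\tilde h_{j+1}(z)=h_i(z)$ with $i>j$. If $i=j+1$, the right side is $h_j(z)$, and (19) holds. If $i>j+1$, minimality of $x$ gives
$$
F_{i-1}(z,x)=h_{i-1}(z)\ge x=h_i(z)\ge F_i(z,x).
$$
The sequence $l\mapsto F_l(z,x)$ is convex, so it is nonincreasing up to $l=i$. Hence $F_j(z,x)\ge x\ge\tilde h_j(z)$.

*Step 4: Minimizing over $z'$ also preserves it.* We claim that
$$
p_j(z)\le F_j(z,p_{j+1}(z)).\tag{20}
$$
Again $j=B$ is immediate. Otherwise write $x=p_{j+1}(z)=\tilde h_{j+1}(z')$ with $z'\in[z,Z]$, and put $b=\alpha_jx+\nu j-\gamma$.

- If $b\le0$, then (19) gives $p_j(z)\le\tilde h_j(z')\le\kappa+z'b\le\kappa+zb$.
- If $b>0$ and $x\le\kappa$, then $p_j(z)\le x\le\kappa+zb$.
- If $x>\kappa$, then $z'>0$ and $h_i(z')>\kappa$ for every $i>j$. Backward induction on $i$ gives
$$
h_i(z)-\kappa\le\frac z{z'}\bigl(h_i(z')-\kappa\bigr)\le h_i(z')-\kappa\qquad(i>j).
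$$
Thus $\tilde h_{j+1}(z)\le x$, and (19) gives $p_j(z)\le\tilde h_j(z)\le F_j(z,x)$.

*Step 5: Choice of $z$.* Let $E(z)$ and $W(z)$ be the first and second sums in (17). Averaging (20) with weights $q_j$ gives
$$
E(z)\le\kappa+z\,(W(z)-\gamma).
$$
Since $E(0)\le\kappa$, there is a largest $z^*\in[0,Z]$ with $E(z^*)\le\kappa$. If $z^*<Z$, then $W(z)>\gamma$ for all $z>z^*$, so $W(z^*)\ge\gamma$ by continuity. If $z^*=Z$, then $E(Z)\ge1$ gives $W(Z)\ge\gamma-\lambda/Z$. ∎

### D. Converse for Theorem 2

Take any scheme. For each file $n$, let $q_j^n$ be the fraction of cells holding exactly $j$ copies of it. Let $p^n$ be the price vector that Lemma 2 supplies for $q^n$. These vectors are pairwise comparable.

For a missing IV $e$ of file $n$, we have $f_a(e)=t_{n,a}$ in all cells but one. The first inequality in (17) therefore permits
$$
\Lambda=A\lambda+1+\lambda+Z\nu B.
$$
Multiply (13) by $B$, add $\nu r/A$, and apply the second inequality in (17) to each file. The scaled loads of the scheme satisfy
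$$
d+\left(\lambda+\frac{1+\lambda+Z\nu B}{A}\right)u+\nu t\ \ge\ \gamma-\frac\lambda Z.\tag{21}
$$
This holds for every $A$, $N$ and $V$. Letting $A\to\infty$ and then $Z\to\infty$ shows that every point of $\mathcal R$ satisfies $d+\lambda u+\nu t\ge\gamma$.

The closure of (6) is convex, is closed upward, and lies in $\mathbb R^3_{\ge0}$. Any point outside it is strictly separated from it by a linear functional with nonnegative coefficients. Increasing the coefficients slightly preserves the separation, so they may be taken positive. Such a point violates one of the inequalities just proved. ∎

## VI. Conclusion

Dividing the downlink of a star network into cells creates a tradeoff between upload and download. At integer storage per cell, we found exactly when the simultaneous optimality of [6] survives, and the upload needed for optimal download when it does not. For many cells of fixed size and unconstrained computation, mixtures of truncated binomial placements give the entire region.

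We have not determined the full region for a fixed number of cells, or the many-cell region under a general computation constraint.

## Appendix A: Proof of Corollary 1

By Theorem 2, each $(t,u,d)\in\mathcal R$ has a sequence of finite mixtures of the points $P_i(z)$ whose coordinates have upper limits at most $(t,u,d)$.

*Part 1.* Put $\omega(x)=(B-x)/x$, and let $T$ be its tangent line at $t$. For $P_i(z)=(t',u',d')$, identity (5) gives
$$
z(B-t')=t'-iq_i^{i,z}.
$$
Hence $u'\ge\omega(t')\ge T(t')$. Since $T$ is decreasing, averaging gives $u\ge T(t)=u_0$.

If $u=u_0$, the average of the nonnegative gap $u'-T(t')$ tends to zero. Along any sequence of points $P_i(z)$ whose gap tends to zero, strict convexity forces $t'\to t$ and $z\to z_0=t/(B-t)$. Then $iq_i^{i,z}\to0$, so eventually $i=0$. The mixtures therefore concentrate near $P_0(z_0)$.

Downloads are nonnegative, so $d$ is at least the download of $P_0(z_0)$. That point is $\bigl(t,\,u_0,\,u_0(1-(1-t/B)^B)\bigr)$, which proves the claim.

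*Part 2.* Let $\ell$ be the line through $(m-1,\alpha_{m-1})$ and $(m,\alpha_m)$, so that $\ell(t)=d_\infty(t)$. Put $\eta_j=\alpha_j-\ell(j)\ge0$. Then $\eta_{m-1}=\eta_m=0$, and for $j>m$,
$$
\eta_j\ge\eta_{m+1}=\frac{2(B+1)}{m(m+1)(m+2)}.
$$
The claimed limit is $C\theta^2$, where $C=\alpha_m\eta_{m+1}$. By (5), the download of $P_i(z)$ equals
$$
\sum_jq_j^{i,z}\alpha_j=\ell(t_i(z))+\sum_jq_j^{i,z}\eta_j.\tag{22}
$$

For the upper bound, let $z\to0$ and mix $P_m(z)$ with $P_{m-1}(z^{2/3})$ so that the storage is $t$. The weight of the first point tends to $\theta$. The last sum in (22) is $Cz+O(z^2)$ at the first point and $O(z^{4/3})$ at the second. Thus
$$
u=\frac{\theta+o(1)}z,\qquad d-d_\infty(t)=(C\theta+o(1))z.
$$
By continuity in $z$, these mixtures cover all large $u$.

For the lower bound, view a mixture $(t',u',d')$ as a random choice of $(i,z)$. Put $\Delta'=d'-\ell(t')$ and $s=\mathbb E\,q_m^{i,z}$. We always have $q_{m+1}^{i,z}\ge z\alpha_mq_m^{i,z}$. By (22) and the Cauchy–Schwarz inequality,
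$$
\Delta'u'\ge C\,\mathbb E[zq_m^{i,z}]\;\mathbb E[q_m^{i,z}/z]\ge Cs^2.
$$
Moreover, the average mass on $j>m$ is at most $\Delta'/\eta_{m+1}$, so
$$
s\ge t'-m+1-\frac{B\Delta'}{\eta_{m+1}}.
$$

Now take the sequence of mixtures for $(t,u,d^*(t,u))$, and put $\Delta=d^*(t,u)-\ell(t)$. Since $\ell$ is strictly decreasing and $\Delta'\ge0$, we have $\limsup\Delta'\le\Delta$ and $\liminf t'\ge t-O(\Delta)$. Consequently,
$$
u\Delta\ge C\bigl(\max\{\theta-O(\Delta),0\}\bigr)^2,
$$
where the implied constant depends only on $B$. The upper bound shows that $\Delta\to0$ as $u\to\infty$, and (7) follows. ∎

## Appendix B: Proof of Corollary 2

For achievability, split every library file into parts indexed by $\boldsymbol\Omega$, in the proportions $\pi$ of Section IV-C. Cache part $\mathcal T$ at the users in $\mathcal T$. For each group $\mathcal G_{\mathcal S}$, the server sends the XOR, over $k\in\mathcal G_{\mathcal S}$, of part $\mathcal S\setminus\{k\}$ of the file requested by $k$. The mirrors whose cells meet the group forward it. Users and mirrors are loaded equally, so Section IV-D applies.

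For the converse, let the library have $N_0\ge K$ files. For distinct demands, let $\mathcal E$ consist of the requested bits not cached by their requesters, and fix all other bits to zero. Assign prices to each bit from its caching set, as in Section V-D, and apply Lemma 1 with $V=1$.

Average (8) over uniformly random distinct demands. Each user requests each library bit with probability $1/N_0$. After normalization by the file length, the right side is that of (13), with library bits in the role of files. Their average number of copies per cell is at most $t$. Hence (21) holds with $(u,d)=(R_1,R_2)$, and the rest of Section V-D applies. ∎
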